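# On the Complexity of the Hypergraph Relaxation for Steiner Trees in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact algorithms for Steiner problems in the plane generate full Steiner trees (FSTs) and then bound the optimum by an LP-relaxation of the minimum spanning tree in hypergraph problem. There can be exponentially many FSTs. We ask whether the value of the relaxation over *all* FSTs can nevertheless be computed in polynomial time from the points.

In the rectilinear plane it can: it equals the value of the directed cut relaxation in a network of size $O(n^3)$. For every norm whose unit ball is not a parallelogram, it is $\mathcal{NP}$-hard to compute this value within additive error 1, for integer points given in binary. The reduction is an ordinary polynomial-time one for semialgebraic norms, including the Euclidean, hexagonal and octilinear norms. For arbitrary norms it uses polynomial advice.

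**Keywords:** Steiner problem; Relaxation; Linear programming; Normed plane; Complexity

## 1 Introduction

A geometric Steiner problem asks for a shortest network joining $n$ given points, the terminals. It is $\mathcal{NP}$-hard for Euclidean and for rectilinear distances [7, 8]. The standard exact method (Warme, Winter and Zachariasen [17]) has two phases. The first lists a set of FSTs from which an optimal tree can be assembled. The second treats these FSTs as hyperedges and runs branch-and-cut on a relaxation due to Warme [16].

Polzin and Vahdati Daneshmand [14] showed that this relaxation is strictly stronger than the directed cut relaxation. They also pointed out that its value depends on the output of the first phase, and that this output can be exponentially large (see also [6]). This raises the question whether the first phase is needed to obtain the bound. Let $\lambda(R)$ be the value of the relaxation when every FST of the point set $R$ is admitted. Can $\lambda(R)$ be computed in polynomial time?

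The corresponding question has been studied for networks. Goemans, Olver, Rothvoß and Zenklusen [9] proved that solving the relaxation exactly is strongly $\mathcal{NP}$-hard, although it can be approximated within any fixed factor $1+\varepsilon$. Feldmann, Könemann, Olver and Sanità [5] proved that it coincides with the directed cut relaxation if no non-terminal has three non-terminal neighbours. We know of no answer for point sets in the plane. The hardness of the Steiner problem itself does not give one, as the rectilinear case will show.

In this paper, we settle the question for every norm in the plane. For the rectilinear norm, $\lambda(R)$ is computable in polynomial time (Theorem 1). This follows from a short construction that combines [5] with Hwang's description of rectilinear FSTs [10]. The main work is to show that parallelogram norms are the only tractable ones. For every other norm, computing $\lambda(R)$ is weakly $\mathcal{NP}$-hard, with a nonuniform reduction if the norm is not semialgebraic (Theorem 2). The same hardness holds for the relaxation produced by any correct first phase.

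The reduction uses several earlier ideas.

- A comb whose teeth end in three-point gadgets was used by Rubinstein, Thomas and Wormald [15] to encode subset sums in Euclidean Steiner trees. Brazil, Thomas and Weng [1] and Brazil and Zachariasen [2] developed this method further, the latter for uniform orientation metrics.
- Making only spanning components attractive to the LP is the idea of the hardness proof in [9].
- Bounding lengths by balanced linear functionals is the calibration method of Lawlor and Morgan [13].

To control the relaxation, we must bound the Steiner trees of *all subsets* of the terminals simultaneously. We achieve this for an arbitrary non-parallelogram norm by letting the comb grow geometrically.

### 1.1 Definitions

We fix a norm $\|\cdot\|$ on $\mathbb R^2$ and write $\|\cdot\|_*$ for the dual norm. The norm is **semialgebraic** if its unit ball is a semialgebraic set with real algebraic coefficients. Examples are $\ell_p$ for rational $p$ and polygons with algebraic vertices.

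A tree $T$ has its vertices at points of the plane, and $|T|$ is the sum of the norms of its edges. A **Steiner minimal tree (SMT)** for a finite set $Z$ is a shortest tree containing $Z$. Its length is $\mathrm{smt}(Z)$, and we may assume that it has fewer than $2|Z|$ edges. A tree is **full** if its terminals are exactly its leaves. Splitting an SMT at its inner terminals decomposes it into FSTs.

Throughout, $R$ is the set of terminals and $n=|R|$. An **ultrametric** on $R$ is a metric $u$ with $u(x,z)\le\max\{u(x,y),u(y,z)\}$. When $u$ is given, $\mathrm{mst}(Z)$ is the weight of a minimum spanning tree on $Z$ with respect to $u$, and $\mathrm{mst}(\emptyset)=0$. The optimal value of a linear program $Q$ is $v(Q)$.

## 2 The Relaxation over All Full Steiner Trees

Let $F$ be a family of subsets of $R$, each with at least two elements and a cost $c_Z$. Warme's relaxation is

$$
\begin{aligned}
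\boxed{LP_{FST}(F)}\qquad \sum_{Z\in F}c_ZX_Z&\to\min,\\
\sum_{Z\in F}(|Z|-1)X_Z&=n-1,&&(1.1)\\
\sum_{Z\in F,\ Z\cap S\ne\emptyset}(|Z\cap S|-1)X_Z&\le|S|-1\quad(\emptyset\ne S\subset R),&&(1.2)\\
X_Z&\ge0\quad(Z\in F).&&(1.3)
\end{aligned}
$$

We define $\lambda(R)$ as its value when $F$ contains every subset and $c_Z=\mathrm{smt}(Z)$. Part (a) of the next lemma shows that this is also the value over all FSTs.

**Lemma 1** Let $c_Z\ge\mathrm{smt}(Z)$ for all $Z\in F$. Say that $F$ *covers* a set if the FSTs of some SMT for that set occur in $F$, with their lengths as costs.

(a) We have $v(LP_{FST}(F))\ge\lambda(R)$, with equality if $F$ covers every subset of $R$.

(b) If $F$ covers $R$, then $v(LP_{FST}(F))\le\mathrm{smt}(R)$.

(c) Moving each terminal by at most $\xi$ changes $\mathrm{smt}(R)$ and $\lambda(R)$ by at most $2n\xi$.

**Proof:** The inequality in (a) is clear. The FSTs of an SMT for $Z$ form a spanning hypertree on $Z$. If we transfer the value $X_Z$ to each of them, then the cost and the left side of (1.1) are unchanged, and no left side in (1.2) increases. This proves the rest of (a). Applying it to the solution $X_R=1$ proves (b).

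In (c), each $\mathrm{smt}(Z)$ changes by at most $|Z|\xi\le2(|Z|-1)\xi$. Now use (1.1). □

Our lower bounds use a form of weak duality known from [3, 12].

**Lemma 2** Let $u$ be an ultrametric on $R$, let $t\in R$ and let $\Delta\ge0$. Suppose that every $Z\subseteq R$ with $|Z|\ge2$ satisfies $\mathrm{smt}(Z)\ge\mathrm{mst}(Z)$, and that $\mathrm{smt}(Z)\ge\mathrm{mst}(Z)+\Delta$ whenever such a set contains $t$. Then $\lambda(R)\ge\mathrm{mst}(R)+\Delta$.

**Proof:** Let $X$ be feasible. For a partition $\pi$ of $R$, let $\pi(Z)$ be the number of parts that meet $Z$. Subtracting from (1.1) the constraints (1.2) for the parts gives

$$\sum_Z(\pi(Z)-1)X_Z\ge\pi(R)-1.\tag{2}$$

Let $\pi_r$ be the partition into classes of the relation $u(x,y)\le r$. Then $\mathrm{mst}(Z)=\int_0^\infty(\pi_r(Z)-1)\,dr$, so (2) yields $\sum_Z\mathrm{mst}(Z)X_Z\ge\mathrm{mst}(R)$. For the partition into $\{t\}$ and the rest, (2) yields $\sum_{Z\ni t}X_Z\ge1$. These two inequalities prove the claim. □

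## 3 The Rectilinear Plane: Relation to the Directed Cut Relaxation

Given a network with terminal set $R$, replace each edge by two opposite arcs and choose a root $z_1\in R$. Write $\delta^-(W)$ for the arcs entering a vertex set $W$. The directed cut relaxation of Wong [18] is

$$
\begin{aligned}
\boxed{LP_C}\qquad\sum_a c_ay_a&\to\min,\\
\sum_{a\in\delta^-(W)}y_a&\ge1\quad(z_1\notin W,\ W\cap R\ne\emptyset),\\
y&\ge0.
\end{aligned}
$$

It has an equivalent flow formulation of polynomial size. We use two published results.

- **Hwang [10].** Every finite set in the rectilinear plane has an SMT whose FSTs have the following form. There is a *backbone*, consisting of a horizontal and a vertical segment that start at a common corner and end at terminals. One segment may have length zero. Every other terminal is joined to one of these segments by a perpendicular segment.
- **Feldmann, Könemann, Olver and Sanità [5].** Consider a network with nonnegative costs in which no non-terminal has three non-terminal neighbours. Then $LP_C$ has the same value as $LP_{FST}(F)$, where $F$ consists of the FSTs of the network. An optimal solution of the latter can be found in polynomial time.

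The horizontal and vertical lines through the terminals form the Hanan grid. This grid contains all of Hwang's FSTs, but in general it violates the hypothesis of [5]. We therefore give each possible backbone its own vertices.

The network $N(R)$ contains the terminals and one path for each choice of a grid point, a horizontal ray from it and a vertical ray from it. The vertices of this path are new copies of the grid points on the two rays, in their order along the union of the rays. For each ray, we join every terminal whose perpendicular projection lies on that ray to the copy of the projection. Each edge costs the rectilinear distance between its ends.

**Theorem 1** In the rectilinear plane, $\lambda(R)$ equals $v(LP_C)$ in the network $N(R)$, which has $O(n^3)$ vertices and edges. For rational terminals, $\lambda(R)$ and an optimal solution can be computed in polynomial time.

**Proof:** There are at most $4n^2$ paths. Each has fewer than $2n$ vertices and at most $2n$ edges to terminals. The non-terminals induce disjoint paths, so $v(LP_C)=v(LP_{FST}(F))$ by [5], where $F$ is the family of FSTs of $N(R)$.

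A member of $F$ with terminal set $Z$ can be drawn in the plane with length equal to its cost. Hence its cost is at least $\mathrm{smt}(Z)$.

Conversely, take an FST of Hwang's form on any subset of $R$. Its corner and the feet of its perpendicular segments are grid points. It therefore occurs in $N(R)$ with the same length, using the path for the rays that contain its backbone. The two ends of the backbone are attached by edges of cost zero. Thus $F$ covers every subset of $R$, and Lemma 1(a) applies. □

## 4 Norms Whose Unit Ball Is Not a Parallelogram

In this section the unit ball is not a parallelogram. We reduce from PARTITION [11]: given positive integers $\gamma_1,\dots,\gamma_m$, decide whether $\sum_k\pm\gamma_k=0$ for some choice of signs.

### 4.1 Three Balanced Directions

We first find three directions that can play the role of the Euclidean directions at $120^\circ$.

**Lemma 3** There are vectors $e_j$, nonzero linear functionals $f_j,\theta_j$ $(j=0,1,2)$ and a constant $A\ge1$ such that

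$$
\begin{aligned}
&f_0+f_1+f_2=0,\qquad\theta_0+\theta_1+\theta_2=0,&&(3.1)\\
&\|e_j\|=f_j(e_j)=1,\qquad\theta_j(e_j)=0,&&(3.2)\\
&\|f_j+\tau\theta_j\|_*\le1+A\tau^2\quad(\tau\in\mathbb R),&&(3.3)\\
&-1<f_i(e_j)<0\quad(i\ne j).&&(3.4)
\end{aligned}
$$

If the norm is semialgebraic, all these data can be chosen algebraic.

**Proof:** Let $\Sigma$ be the dual unit circle. It is not a parallelogram either. A *triple* consists of $f_0,f_1,f_2\in\Sigma$ with sum zero. Every $f_0\in\Sigma$ belongs to a triple, because $\|f_0+f\|_*$ takes the values 0 and 2 on $\Sigma$, and hence also the value 1.

For $i\ne j$, the segment $[f_i,-f_j]$ has dual length 1 and is parallel to the third functional. Call the triple *proper* if none of these segments lies in $\Sigma$. Equivalently, $\|f_i-f_j\|_*<2$ for all $i\ne j$.

For a proper triple, *any* unit vectors $e_j$ with $f_j(e_j)=1$ satisfy (3.4). Indeed, the two other functionals both exceed $-1$ at $e_j$, and their values there sum to $-1$. In particular, $e_i\neq\pm e_j$, so no supporting line of $\Sigma$ at $f_i$ is parallel to one at $f_j$.

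**I) All $f_0$ in some arc of $\Sigma$ belong to proper triples.** Suppose a segment $[p,q]\subset\Sigma$ had length 2. Then the vertices and side midpoints of the parallelogram $\pm p,\pm q$ would lie on $\Sigma$, so $\Sigma$ would be this parallelogram. Hence every segment in $\Sigma$ is shorter than 2.

If all segments are shorter than 1, every triple is proper. Otherwise, there are finitely many maximal segments of length at least 1. Choose $f_0$ near the midpoint of one of them and parallel to none of them. These choices include an arc. No segment of length 1 in $\Sigma$ ends at $f_0$ or is parallel to $f_0$, so every triple containing $f_0$ is proper.

**II) Near a proper triple, $f_0$ is a Lipschitz function of $f_1$, and also of $f_2$.** Suppose this fails for $f_1$. Then there are pairs of triples $f',f''$ converging to the given triple with

$$\|f_1'-f_1''\|_*\big/\|f_0'-f_0''\|_*\to0.$$

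The three differences sum to zero. Along a subsequence, the chords $[f_0',f_0'']$ and $[f_2',f_2'']$ therefore have the same limiting direction. Lines through chords that shrink to a point of a convex curve can only converge to supporting lines. We obtain parallel supporting lines at $f_0$ and $f_2$, a contradiction. The argument for $f_2$ is the same.

**III) Choice of the triple.** A convex curve is twice differentiable outside a set of length zero. Cover the proper triples by countably many neighbourhoods as in II). Lipschitz maps preserve sets of length zero. Hence the $f_0$ that belong to a proper triple with an exceptional member form a set of length zero. By I), there is a proper triple at whose three members $\Sigma$ is twice differentiable.

Let $\theta_j$ be a tangent direction at $f_j$, and let $e_j$ be a unit vector with $f_j(e_j)=1$. Then (3.2) and (3.4) hold. Twice differentiability gives (3.3) for small $\tau$, and the triangle inequality gives it for the remaining $\tau$ after increasing $A$. The $\theta_j$ are pairwise independent, so they can be scaled by nonzero factors to sum to zero.

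For a semialgebraic norm, the assertion is a first-order sentence with algebraic coefficients. By Tarski's transfer principle, it also holds over the real algebraic numbers. □

**Example 1** Let $e_0,e_1,e_2$ be Euclidean unit vectors at angles of $120^\circ$. Put $f_j=\langle e_j,\cdot\rangle$ and $\theta_j=\langle e_j^\perp,\cdot\rangle$. With $A=1$, these data work for the Euclidean norm and for the hexagonal norm with vertices $\pm e_j$.

We fix such data. From now on, constants in $O(\cdot)$ depend only on the norm. Write

$$f_j^\tau=f_j+\tau\theta_j,\qquad\rho=1+A\tau^2.$$

The $f_j^\tau$ sum to zero, have dual norm at most $\rho$, and satisfy $f_j^\tau(e_j)=1$. Moreover,

$$f_j(x)<\|x\|\quad\text{if }x\text{ is not parallel to }e_j.\tag{4}$$

Indeed, if $f_j(x)=\|x\|$, then (3.3) gives $\tau\theta_j(x)\le A\tau^2\|x\|$ for all $\tau$, so $\theta_j(x)=0$.

### 4.2 A Gadget with Two Tips

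Put $z=e_2/|f_0(e_2)|-e_1/|f_0(e_1)|$. Then $z\neq0$ and $f_0(z)=0$. Thus $z$ is not parallel to $e_0$, and $\theta_0(z)\ne0$.

For a point $t$ and a number $\eta>0$, put $\alpha=\eta/|f_0(e_1)|$ and $\beta=\eta/|f_0(e_2)|$. Both exceed $\eta$ by a constant factor. The **gadget** with centre $t$ and size $\eta$ consists of

$$a=t-\tfrac\eta2z,\qquad b=t+\tfrac\eta2z,\qquad q=a-\alpha e_1=b-\beta e_2.$$

Its **tips** $a,b$ satisfy $f_0(a)=f_0(b)=f_0(t)$. On the gadget we use the ultrametric $u(a,q)=\alpha$, $u(b,q)=\beta$, $u(a,b)=\max\{\alpha,\beta\}$.

**Lemma 4** There is a constant $\tau_0>0$ with the following property. Let $T$ be a tree containing a nonempty subset $Y$ of the gadget, and let $y$ be a vertex of $T$. Then there is a tip $p$ such that

$$\rho|T|\ge\mathrm{mst}(Y)+f_0^\tau(p-y)\qquad\text{for all }|\tau|\le\tau_0.$$

**Proof:** Suppose that functionals $\varphi_x$ with sum zero are placed at vertices $x$ of $T$. Then $\sum_x\varphi_x(x)$ is a sum over the edges: each edge vector is evaluated by the total functional on the side of its head. If all these totals have dual norm at most $\rho$, then $\rho|T|\ge\sum_x\varphi_x(x)$.

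Place $-f_0^\tau$ at $y$, and place functionals on $Y$ as follows. The last column follows from (3.1) and (3.2).

| $Y$ | functionals, in the order listed | $\sum_{x\in Y}\varphi_x(x)$ |
|---|---|---|
| $a$ | $f_0^\tau$ | $f_0^\tau(a)$ |
| $q$ | $f_0^\tau$ | $f_0^\tau(a)+\eta+O(\tau\eta)$ |
| $a,q$ | $-f_2^\tau,\ -f_1^\tau$ | $f_0^\tau(a)+\alpha$ |
| $a,b$ | $-f_2^\tau,\ -f_1^\tau$ | $f_0^\tau(a)+\alpha+\beta-\eta+O(\tau\eta)$ |
| $a,q,b$ | $-f_2^\tau,\ f_0^\tau,\ f_2^\tau$ | $f_0^\tau(a)+\alpha+\beta$ |

For small $\tau_0$, each entry is at least $f_0^\tau(a)+\mathrm{mst}(Y)$. In the fourth row this holds because $\min\{\alpha,\beta\}$ exceeds $\eta$ by a constant factor.

The total on one side of an edge is always $0$ or some $\pm f_j^\tau$, with one exception. The exception is an edge separating $\{y,b\}$ from $\{a,q\}$ in the last row. Apart from this case, the lemma holds with $p=a$.

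Exchanging $a$ with $b$, $\alpha$ with $\beta$, and the indices 1 and 2 gives a second table, with $p=b$. It covers $Y=\{b\}$ and $Y=\{b,q\}$. It also covers the exceptional case, since a tree cannot have both an edge separating $\{y,b\}$ from $\{a,q\}$ and an edge separating $\{y,a\}$ from $\{b,q\}$. □

### 4.3 The Point Set

The comb has a zigzag spine with directions $d_k$ and teeth with directions $w_k$. These directions and their functionals depend only on the parity of $k$:

| | $d_k$ | $w_k$ | $g_k^\tau$ | $h_k^\tau$ |
|---|---|---|---|---|
| $k$ odd | $-e_1$ | $e_0$ | $-f_1^\tau$ | $f_0^\tau$ |
| $k$ even | $e_2$ | $-e_0$ | $f_2^\tau$ | $-f_0^\tau$ |

Write $g_k^\tau=g_k+\tau G_k$ and $h_k^\tau=h_k+\tau H_k$. Then

$$g_k^\tau=g_{k+1}^\tau+h_k^\tau,\qquad g_k^\tau(d_k)=h_k^\tau(w_k)=1.\tag{5}$$

By (3.4), $g_{k+1}(d_k)>0$ and $g_k(w_k)>0$. Using also (4), we can fix rational constants $\varepsilon,\kappa>0$ such that $D_k=d_k+\varepsilon w_k$ satisfies

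$$g_k(D_k)\ge1,\qquad g_{k+1}(D_k)\ge\kappa,\qquad\|D_k\|-g_k(D_k)\ge\kappa.\tag{6}$$

Given a PARTITION instance, put $n=3m+2$ and $K=K_0n$, where $K_0$ is a sufficiently large integer constant. Put $\delta=1/(K\sum_k\gamma_k)$ and $\eta_k=\delta\gamma_k$, so that $\sum_k\eta_k=1/K$. Define

$$s_0=0,\qquad s_k=s_{k-1}+K^kd_k\quad(1\le k\le m+1),$$

$$t_0=s_0,\qquad t_k=s_k+\varepsilon K^kw_k\quad(1\le k\le m),\qquad t_{m+1}=s_{m+1}.$$

For $1\le k\le m$ we have $t_k=K^kD_k+O(K^{k-1})$.

For these $k$, let $C_k$ be the gadget with centre $t_k$ and size $\eta_k$, reflected through $t_k$ if $k$ is even. Lemma 4 then holds for $C_k$ with $h_k^\tau$ in place of $f_0^\tau$. Its two tips $p$ satisfy

$$h_k(p-t_k)=0,\qquad H_k(p-t_k)=\pm\tfrac12\theta_0(z)\,\delta\gamma_k,\tag{7}$$

one with each sign.

Put $C_0=\{t_0\}$, $C_{m+1}=\{t_{m+1}\}$ and $P_k=C_0\cup\dots\cup C_k$. The terminal set is $R=P_{m+1}$.

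We extend $u$ from the gadgets to $R$. Let $v_k=g_k(t_k-t_{k-1})$, and put

$$u_1=v_1+1,\qquad u_k=v_k\quad(2\le k\le m),\qquad u_{m+1}=v_{m+1}-1.$$

The two shifts cancel for sets that meet every $C_k$. They will penalize sets that contain $t_{m+1}$ but start in the middle of the comb.

Define $u(x,y)=u_k$ for $x\in P_{k-1}$ and $y\in C_k$. The $u_k$ have order $K^k$, are increasing, and exceed all distances inside gadgets. Hence $u$ is an ultrametric. If $I$ is the set of indices $k$ for which $Z$ meets $C_k$, then

$$\mathrm{mst}(Z)=\sum_{k\in I}\mathrm{mst}(Z\cap C_k)+\sum_{k\in I\setminus\{\min I\}}u_k.\tag{8}$$

We put $L=\mathrm{mst}(R)$.

We need one identity. Let $0\le k\le m$, and take any points $x_k,\dots,x_{m+1}$ with $x_{m+1}=t_{m+1}$ and any points $p_{k+1},\dots,p_m$. Then

$$
\begin{aligned}
&\sum_{j=k+1}^{m+1}g_j^\tau(x_j-x_{j-1})+\sum_{j=k+1}^mh_j^\tau(p_j-x_j)\\
&\qquad=V_k^\tau-g_{k+1}^\tau(x_k-t_k)+\sum_{j=k+1}^mh_j^\tau(p_j-t_j),
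\end{aligned}\tag{9}
$$

where $V_k^\tau=\sum_{j=k+1}^{m+1}g_j^\tau(t_j-t_{j-1})$. To verify this, observe that $x_{k+1},\dots,x_m$ cancel on the left by (5), so they may be replaced by $t_{k+1},\dots,t_m$.

Taking $k=0$, $x_j=s_j$ and $p_j=t_j$ in (9) shows that $V_0^\tau$ does not depend on $\tau$. Thus $V_0^\tau=\sum_jv_j=\sum_ju_j$.

### 4.4 Comparing the Two Kinds of Instances

**Lemma 5** If the PARTITION instance has a solution, then $\mathrm{smt}(R)\le L$.

**Proof:** By (7), we can choose tips $p_j$ with $\sum_jH_j(p_j-t_j)=0$. Put $x_0=t_0$ and $x_{m+1}=t_{m+1}$. For $1\le j\le m$, let $x_j$ be the intersection of the lines $x_{j-1}+\mathbb Rd_j$ and $p_j+\mathbb Rw_j$.

We have $G_j(d_j)=H_j(w_j)=0$ and $G_{j+1}=G_j-H_j$. Induction gives

$$H_j(x_j-s_j)=H_j(p_j-t_j),\qquad G_{j+1}(x_j-s_j)=-\sum_{i\le j}H_i(p_i-t_i).$$

Since $H_j$ and $G_{j+1}$ are independent, $\|x_j-s_j\|=O(1/K)$. For $j=m$ the second expression vanishes, so $x_{m+1}-x_m$ is parallel to $d_{m+1}$.

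Consequently each $x_j-x_{j-1}$ is a positive multiple of $d_j$, and each $p_j-x_j$ is a positive multiple of $w_j$. The total length of these segments is the left side of (9) for $k=0$ and $\tau=0$. By (7), it equals $\sum_ju_j$. Adding the edges $aq$ and $qb$ of every gadget gives a tree of length $L$. □

Put

$$\Theta_0=\tfrac12|\theta_0(z)|\,\delta,\qquad\Delta=\frac{\Theta_0^2}{8AL}.$$

For large $K_0$ we have $\Delta\le\frac12$.

**Lemma 6** If the PARTITION instance has no solution, then $\lambda(R)\ge L+\Delta$.

**Proof:** We verify the hypotheses of Lemma 2 with $t=t_{m+1}$. Let $Z\subseteq R$ with $|Z|\ge2$. Let $T$ be an SMT for $Z$, and put $\sigma=|T|-\mathrm{mst}(Z)$.

For a set $W$ that meets $Z$, let $T[W]$ be the smallest subtree containing $Z\cap W$. Every edge of $T[W]$ has length at most $\operatorname{diam}W$. Otherwise we could replace it by a shorter edge between two points of $Z\cap W$. Since $T$ has fewer than $2n$ edges and $K=K_0n$, it follows for $1\le k\le m$ that

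$$
\begin{aligned}
&T[P_{k-1}]\text{ lies within }O(K^k/K_0)\text{ of the origin},\\
&T[C_k]\text{ lies within }O(1/K_0)\text{ of }t_k.
\end{aligned}\tag{10}
$$

If $Z$ meets both $P_{k-1}$ and $C_k$, these two subtrees are therefore disjoint. In that situation,

$$|T[P_k]|\ge\|t_k\|-O(K^{k-1}),\qquad\mathrm{mst}(Z\cap P_k)\le g_k(t_k)+O(K^{k-1}),$$

where the second bound comes from (8). Hence (6) gives

$$|T[P_k]|-\mathrm{mst}(Z\cap P_k)\ge\kappa K^k-O(K^{k-1}).\tag{11}$$

**I) $t_{m+1}\notin Z$.** If $Z$ lies in one gadget, it contains a tip. Lemma 4, with this tip as $y$ and with $\tau=0$, gives $\sigma\ge0$. Otherwise, apply (11) to the largest $k$ for which $Z$ meets $C_k$. Again $\sigma\ge0$.

**II) $t_{m+1}\in Z$.** Put $x_{m+1}=t_{m+1}$. Whenever $j\le m$ and $Z$ meets $P_j$, let $x_j$ be the first vertex of $T[P_j]$ reached from $t_{m+1}$ along $T$.

Call $j\in\{1,\dots,m\}$ *regular* if $Z$ meets both $P_{j-1}$ and $C_j$, and $x_j$ is an inner vertex of the path joining $T[P_{j-1}]$ to $T[C_j]$. For regular $j$, this path starts at $x_{j-1}$. Call its other end $y_j$.

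Let $k$ be the largest index in $\{0,\dots,m\}$ that is not regular, counting 0 as not regular. Then $Z$ meets $P_k$, and $T$ contains the following edge-disjoint parts:

- the subtree $T[P_k]$;
- the paths from $x_{j-1}$ to $x_j$, for $k<j\le m+1$;
- the paths from $x_j$ to $y_j$ and the subtrees $T[C_j]$, for $k<j\le m$.

Bound the lengths of the paths using $g_j^\tau$ and $h_j^\tau$. Apply Lemma 4 to $T[C_j]$ and $y_j$, obtaining tips $p_j$ that do not depend on $\tau$. By (9), for all $|\tau|\le\tau_0$,

$$
\begin{aligned}
\rho|T|\ \ge\ &\rho|T[P_k]|+V_k^\tau-g_{k+1}^\tau(x_k-t_k)\\
&+\sum_{j=k+1}^m\big(\mathrm{mst}(Z\cap C_j)+h_j^\tau(p_j-t_j)\big).
\end{aligned}\tag{12}
$$

**IIa) $k\ge1$.** Take $\tau=0$. We have $V_k^0=1+\sum_{j>k}u_j$, so (7), (8) and (12) give

$$\sigma\ge1+|T[P_k]|-\mathrm{mst}(Z\cap P_k)+g_{k+1}(t_k-x_k).\tag{13}$$

There are three ways in which $k$ can fail to be regular.

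1. *$Z$ misses $P_{k-1}$.* Then $\mathrm{mst}(Z\cap P_k)=O(1/K)$, and $\|t_k-x_k\|=O(1/K_0)$ by (10). So $\sigma\ge1-O(1/K_0)$.

2. *$Z$ misses $C_k$.* Then $\mathrm{mst}(Z\cap P_k)=O(K^{k-1})$, and $\|x_k\|=O(K^k/K_0)$ by (10). By (6), $\sigma\ge\kappa K^k-O(K^k/K_0)$.

3. *$Z$ meets both, and $x_k$ lies in $T[P_{k-1}]$ or $T[C_k]$.* In either case, (6) and (10) give $g_{k+1}(t_k-x_k)\ge-O(K^k/K_0)$. By (11), $\sigma\ge\kappa K^k-O(K^k/K_0)$.

For large $K_0$, each case yields $\sigma\ge\frac12\ge\Delta$.

**IIb) $k=0$.** Now $Z$ meets every $C_j$, and $x_0=t_0$. Since $V_0^\tau=\sum_ju_j$, inequality (12) becomes

$$(1+A\tau^2)|T|\ge\mathrm{mst}(Z)+\tau\Theta,\qquad\Theta=\sum_{j=1}^mH_j(p_j-t_j).$$

The PARTITION instance has no solution, so $|\Theta|\ge\Theta_0$ by (7). Choose $\tau$ with the sign of $\Theta$ and with $|\tau|=\Theta_0/(2AL)$. For large $K_0$, we have $|\tau|\le\tau_0$ and $\rho\le2$. Since $\mathrm{mst}(Z)\le L$,

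$$\rho\sigma\ge|\tau|\Theta_0-A\tau^2L=\frac{\Theta_0^2}{4AL}.$$

Thus $\sigma\ge\Delta$, and Lemma 2 completes the proof. □

### 4.5 The Classification

**Theorem 2** Fix a norm on $\mathbb R^2$ whose unit ball is not a parallelogram. Given $R\subset\mathbb Z^2$ and an integer $L'$, both in binary, it is $\mathcal{NP}$-hard to distinguish

$$\mathrm{smt}(R)\le L'\qquad\text{from}\qquad\lambda(R)\ge L'+3.$$

The reduction is deterministic and runs in polynomial time. If the norm is not semialgebraic, it also uses polynomially many advice bits, depending only on the norm and the input length.

**Proof:** In the construction above, $\log L$ and $\log(1/\Delta)$ are polynomially bounded in the input length. Choose an integer $M$ of polynomial bit length such that $M\Delta$ exceeds a sufficiently large constant times $n$. Replace each terminal $x$ by an integer point within distance $O(1)$ of $Mx$. These points remain distinct.

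By Lemmas 1(c), 5 and 6, the new set has $\mathrm{smt}\le ML+O(n)$ if a partition exists, and $\lambda\ge ML+M\Delta-O(n)$ otherwise. Take for $L'$ an integer within $O(1)$ of $M(L+\Delta/2)$.

These computations require only polynomially many bits of the fixed data in Lemma 3. Algebraic data can be evaluated to that precision in polynomial time. In general, the bits are supplied as advice. □

By Lemma 1, every correct first phase gives a family $F$ with $\lambda(R)\le v(LP_{FST}(F))\le\mathrm{smt}(R)$. Theorem 2 therefore applies to this value too, however the FSTs are pruned.

**Corollary 1** Consider the task of computing $\lambda(R)$ within additive error 1, for $R\subset\mathbb Z^2$ given in binary and a fixed norm.

(a) If $\mathcal P\ne\mathcal{NP}$ and the norm is semialgebraic, the task is solvable in polynomial time if and only if the unit ball is a parallelogram.

(b) If $\mathcal{NP}\not\subseteq\mathcal P/\mathrm{poly}$, then for an arbitrary norm the task has circuits of polynomial size if and only if the unit ball is a parallelogram.

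**Proof:** Necessity follows from Theorem 2 and $\lambda(R)\le\mathrm{smt}(R)$.

A parallelogram norm is mapped to the rectilinear norm by a fixed linear isometry. Approximate the images of the terminals by distinct rational points within distance $1/(2n)$. This uses algebraic constants in (a) and advice in (b). Then apply Theorem 1 and Lemma 1(c). □

## 5 Concluding Remarks

In the rectilinear plane, the bound over all FSTs can be obtained without listing them, although the Steiner problem there is strongly $\mathcal{NP}$-hard. In every non-parallelogram plane, the bound itself is hard to compute in the sense of Theorem 2. A coordinate projection does not increase $\ell_p$-distances, so the hardness also holds in $\ell_p^d$ for every fixed $d\ge2$ and rational $p$ with $1<p<\infty$.

Deleting edges from $N(R)$ preserves the hypothesis of [5]. Any reduction test that excludes individual edges can therefore be applied first, and $LP_C$ still equals the hypergraph relaxation of the remaining network. This may offer a way to use the network reductions discussed in [14] without giving up the hypergraph bound. We have not tested it experimentally.

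Two questions remain open. First, our reduction uses coordinates with polynomially many bits, so it does not exclude a fully polynomial approximation scheme for $\lambda(R)$ in the Euclidean plane. Second, neither of our arguments applies to rectilinear space of dimension three, where FSTs need not have Hwang's form (see [4] for background on FSTs in other metrics and dimensions).
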